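# Entropy-minimizing Mechanisms for $\ell_1$-Differential Privacy of Linear Feedback Systems: Laplace Noise Is Optimal Exactly for Independent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Huang, Mitra and Dullerud showed that Laplace noise, propagated through the dynamics, minimizes the estimation entropy of a linear feedback system under differential privacy for the $\ell_1$-metric. Their analysis covers additive noise and an observer with no prior knowledge. We allow arbitrary mechanisms and an observer with a prior. Provided the entropies are finite, we prove that Laplace noise minimizes the conditional Shannon entropy of the private data if and only if the coordinates of the data are independent. For independent data with full support, the minimizer is unique up to sufficiency. The characterization extends to every Rényi order below one. For orders above one, optimality holds for independent log-concave data but can fail for other independent data, and we give an exact criterion for it to hold in all dimensions when the data are i.i.d. Finally, weighted $\ell_1$-norms are the only norms for which one mechanism is Shannon-optimal for all product priors.

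## I. INTRODUCTION

Differential privacy [1] limits how much the law of a released message can change with the data behind it. For the state of a physical system, it is natural to let the permitted change grow with the distance between states [2]:

$$\mathbb P[\mathcal M(x)\in O]\le e^{\epsilon\|x-x'\|_1}\,\mathbb P[\mathcal M(x')\in O].\tag{1}$$

Wang, Huang, Mitra and Dullerud [3] showed that additive noise satisfying (1) on $\mathbb R^n$ has entropy at least $n+n\ln(2/\epsilon)$, with equality for Laplace noise. (They write $n+n\ln(2\epsilon)$, where $\epsilon$ is the scale of the noise.) They derived the same bound for estimating the initial state of a linear feedback system, and later treated distributed systems with private preferences [4]. Laplace noise also has the least mean-squared error among additive noises [5]. For other norms, the corresponding $K$-norm mechanisms are studied in [6], [7].

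In [3] the observer's posterior is the normalized likelihood, so the prior is in effect flat. A filter usually starts from a proper prior, and a mechanism could exploit this by treating likely and unlikely states differently. The bound of [3] does not say whether that helps.

For a single scalar, several optimality results do allow a prior. The geometric mechanism is optimal for a count under monotone losses [8] and supermodular payoffs [9]. The Laplace mechanism is optimal on an interval under monotone Lipschitz losses [10]. The result of [8] does not extend to histograms [11]. The work closest to ours is that of Cheng and Kim [12]. They show that mutual information and weighted $p$-norms with $p>1$ respect the Lehmann order on finite experiments with monotone likelihood ratios. Our scalar bound for orders $\alpha\ge1$ is a close relative of their result, although the competing mechanisms here need not have monotone likelihood ratios.

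In this work we determine when Laplace noise is optimal in any dimension. If the coordinates of $\mathrm x$ are independent and have finite entropy, then the output $\mathrm z$ of every mechanism satisfying (1) obeys

$$h(\mathrm x\mid \mathrm z)\ \ge\ n+n\ln\frac2\epsilon-\sum_{i=1}^n\big[h(\mathrm x_i+\lambda_i)-h(\mathrm x_i)\big],\tag{2}$$

where $\lambda$ is Laplace noise. Equality holds for $\mathrm z=\mathrm x+\lambda$, and the bound of [3] follows by flattening the prior. Conversely, if the coordinates are dependent and the entropies are finite, some private mechanism is strictly better than Laplace noise.

Section II fixes the definitions. Section III proves the one-shot bound for Shannon and Rényi entropies and examines its three hypotheses: the independence, the order and the norm. Section IV describes the feedback system, which may have private inputs. Section V gives the main theorem, and Section VI concludes.

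## II. PRELIMINARIES

### A. Notations

A *prior* $\pi$ is any Borel probability measure on $\mathbb R^n$. For an order $\alpha\in(0,\infty)$, put

$$\beta=\frac1\alpha-1,\qquad \|w\|_{\alpha,\pi}=\Big(\int w^\alpha\,d\pi\Big)^{1/\alpha}.$$

Convolution is written $*$, and $e_1,\dots,e_n$ is the standard basis. Derivatives of nonsmooth functions are distributional.

### B. Laplace Distribution

Laplace noise $\lambda$ on $\mathbb R^n$ has density $\ell(t)=(\epsilon/2)^ne^{-\epsilon\|t\|_1}$ and entropy $n+n\ln(2/\epsilon)$. It is always drawn independently of the data. The Laplace mechanism $\mathcal L$ outputs $x+\lambda$. When $\epsilon=1$, the operator

$$D=\prod_{i=1}^n(1-\partial_i^2)$$

maps $\ell$ to the unit point mass at the origin.

### C. Differential Privacy

**Definition 1:** A *mechanism* $\mathcal M$ is a Markov kernel from $\mathbb R^n$ to an arbitrary measurable space. It is *$\epsilon$-private* if (1) holds for all $x,x'\in\mathbb R^n$ and all measurable $O$.

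As in [3], privacy is required on all of $\mathbb R^n$, whatever the prior. Let $\mathcal C$ be the set of positive functions whose logarithm is $\epsilon$-Lipschitz.

**Lemma 2:** $\mathcal M$ is $\epsilon$-private iff $\mathcal M(x,dz)=w_z(x)\mu(dz)$ for a $\sigma$-finite measure $\mu$ and a jointly measurable family $w_z\in\mathcal C$. The same holds for any norm in place of $\ell_1$.

*Proof:* Sufficiency follows by integration. For necessity, take $\mu=\mathcal M(0,\cdot)$ and choose densities at the rational points $x$, with $w_z(0)=1$. They satisfy the Lipschitz bound outside a single null set, on which we put $w_z=1$. Extend them to all $x$ by continuity. The extensions are densities of $\mathcal M(x,\cdot)$ by dominated convergence, since $w_z(x)\le e^{\epsilon\|x\|}$ and $\mathcal M(\cdot,O)$ is continuous. ∎

We call the functions $w_z$ the *likelihoods* of $\mathcal M$.

### D. Entropy

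**Definition 3:** Let $\Phi_\alpha(w)=\|w\|_{\alpha,\pi}$ for $\alpha\ne1$, and let $\Phi_1(w)=\int w\ln\big(w/\|w\|_{1,\pi}\big)d\pi$. Put

$$V_\alpha(\pi,\mathcal M)=\int\Phi_\alpha(w_z)\,\mu(dz),\qquad I_1=V_1,\qquad I_\alpha=\frac{\alpha}{\alpha-1}\ln V_\alpha\quad(\alpha\neq1).$$

A private mechanism is *$\alpha$-optimal for $\pi$* if it maximizes $I_\alpha(\pi,\cdot)$ over all $\epsilon$-private mechanisms.

By homogeneity, $V_\alpha$ does not depend on the choice of $\mu$. The quantity $I_1$ is Shannon's mutual information, and $I_\alpha$ is Sibson's [13]. Jensen's inequality gives $V_\alpha\le1$ for $\alpha<1$ and $V_\alpha\ge1$ for $\alpha>1$.

Suppose $\mathrm x$ has a density $p$ and finite Rényi entropy $h_\alpha(\mathrm x)=\frac1{1-\alpha}\ln\int p^\alpha$, where $h_1=h$ is Shannon's entropy. Arimoto's conditional entropy [14] is $h_\alpha(\mathrm x\mid\mathrm z)=\frac\alpha{1-\alpha}\ln\int\|pw_z\|_{L^\alpha}\,\mu(dz)$, and $h_1(\mathrm x\mid\mathrm z)$ is the usual conditional entropy. Substitution gives the standard identity

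$$h_\alpha(\mathrm x\mid\mathrm z)=h_\alpha(\mathrm x)-I_\alpha(\pi^{(\alpha)},\mathcal M),\qquad \pi^{(\alpha)}(dx)\propto p(x)^\alpha dx.\tag{3}$$

Minimizing the entropy is therefore the same as maximizing $I_\alpha$. We work with $I_\alpha$ because it also covers priors without a density.

**Lemma 4:** As $\alpha\uparrow1$, $(1-V_\alpha)/\beta\to I_1$ in $[0,\infty]$.

*Proof:* Let $\|w\|_{1,\pi}=1$. By Hölder's inequality, $\|w\|_{\alpha,\pi}$ is log-convex in $\beta$, hence convex. So the nonnegative quotient $(1-\|w\|_{\alpha,\pi})/\beta$ increases as $\beta\downarrow0$. Its limit is $\Phi_1(w)$, because $\int w^\alpha d\pi\to1$ and $(w-w^\alpha)/(1-\alpha)\uparrow w\ln w$. Apply this to each $w_z$ by homogeneity. Since $\int\|w_z\|_{1,\pi}\,\mu(dz)=1$, monotone convergence finishes the proof. ∎

**Remark 5:** Once the noise may depend on the input, the entropy of the output is no longer bounded below, even for mean-zero noise. Output $2(x+\lambda)$ with probability $1/2$, and otherwise an independent $\mathcal N(0,\tau^2I)$ vector. This mechanism is private and unbiased, yet its output entropy tends to $-\infty$, uniformly in $x$, as $\tau\to0$. We therefore read the one-shot bound of [3] as a statement about input-independent noise, and use conditional entropy for general mechanisms.

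## III. ENTROPY ANALYSIS FOR ONE-SHOT QUERIES

In the proofs of this section we rescale the input so that $\epsilon=1$.

### A. Scalar Inputs

For a prior $\pi$ on $\mathbb R$, define

$$a(t)=\int_{x\le t}e^{-\alpha(t-x)}d\pi,\qquad b(t)=\int_{x>t}e^{-\alpha(x-t)}d\pi,\qquad s=a+b,\qquad k=bs^\beta .$$

Then $0<s\le1$ and $0\le k\le s^{1/\alpha}\le1$. For $w\in\mathcal C$, the Lipschitz bound gives $w+w'\ge0$ a.e. and

$$R_w(t):=\int_{x\le t}\Big(\frac{w(x)}{w(t)}\Big)^\alpha d\pi+b(t)\ \ge\ s(t).\tag{4}$$

**Lemma 6:** Let $w\in\mathcal C$ satisfy $\|w\|_{\alpha,\pi}<\infty$, and suppose $e^tw(t)\to0$ as $t\to-\infty$. Then

$$\|w\|_{\alpha,\pi}=\int_{\mathbb R}R_w^\beta\,b\,(w+w')\,dt.\tag{5}$$

*Proof:* The function $W(t)=e^tw(t)$ is nondecreasing and locally Lipschitz. Put

$$S(t)=\int e^{-\alpha x}\,W(\min\{x,t\})^\alpha\,\pi(dx)=w(t)^\alpha R_w(t).$$

Write $W^\alpha$ as the integral of its derivative from $-\infty$. Tonelli's theorem gives

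$$S(t)=\int_{-\infty}^t\alpha\,w^{\alpha-1}(w+w')\,b\;d\xi .$$

So $S$ is positive and locally absolutely continuous, and it increases from $0$ to $\|w\|_{\alpha,\pi}^\alpha$. Since $\alpha\beta=1-\alpha$, the derivative of $S^{1/\alpha}$ is the integrand in (5). ∎

**Lemma 7:** Let $n=1$ and $\alpha\ne1$. Then $V_\alpha(\pi,\mathcal L)=\int k\,dt$, and $\mathcal L$ is $\alpha$-optimal for every $\pi$.

*Proof:* For $w=\ell(\cdot-y)$ we have $w+w'=e^{t-y}\mathbf 1_{t<y}$, and $R_w=s$ on $t<y$. Integrating (5) over $y$ gives the first claim.

Let $\mathcal M$ be private and put $W_z(t)=e^tw_z(t)$, so that $\int W_z(t)\mu(dz)=e^t$. Fatou's lemma gives $W_z(-\infty)=0$ for a.e. $z$. Tonelli's theorem, applied to the increments of $W_z$, gives

$$\int(w_z+w_z')(t)\,\mu(dz)=1\quad\text{for a.e. }t.\tag{6}$$

If $\alpha<1$, or if $\pi$ has compact support, then $\|w_z\|_{\alpha,\pi}<\infty$ for a.e. $z$. In these cases

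$$V_\alpha(\pi,\mathcal M)=\iint R_{w_z}^\beta\,b\,(w_z+w_z')\,dt\,\mu(dz).\tag{7}$$

By (4) and (6), this is at least $\int k$ when $\alpha<1$ and at most $\int k$ when $\alpha>1$. Both inequalities say that $I_\alpha(\pi,\mathcal M)\le I_\alpha(\pi,\mathcal L)$.

For $\alpha>1$ and general $\pi$, apply the inequality to the restriction of $\pi$ to $[-j,j]$. The normalizing constant cancels, and monotone convergence lets $j\to\infty$. ∎

To pass to several coordinates, we bound $\|w\|_{\alpha,\pi}$ by a linear functional of $w$. Let $G(y)=\|\ell(\cdot-y)\|_{\alpha,\pi}=\frac12s(y)^{1/\alpha}$. We have $s'=\alpha(b-a)$ and $db=\alpha b\,dt-d\pi$. Hence $G+G'=k$, and the product rule gives

$$\Lambda_{\alpha,\pi}:=G-G''=k\,dt-dk=s^\beta\,\pi+2(1-\alpha)\,ab\,s^{\beta-1}\,dt.\tag{8}$$

For general $\epsilon$, the symbol $\Lambda_{\alpha,\pi}$ refers to the rescaled prior.

**Lemma 8:** Let $\alpha\neq1$ and $\Lambda=\Lambda_{\alpha,\pi}$.

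(i) $\Lambda\ge0$ if $\alpha<1$, or if $\pi$ has a log-concave density. If $\alpha>1$ and the support of $\pi$ is not an interval, then $\Lambda\not\ge0$.

(ii) If $\Lambda\ge0$, then $\Lambda(\mathbb R)=V_\alpha(\pi,\mathcal L)$, and every $w\in\mathcal C$ satisfies

$$\|w\|_{\alpha,\pi}\ge\int w\,d\Lambda\quad(\alpha<1),\qquad \|w\|_{\alpha,\pi}\le\int w\,d\Lambda\quad(\alpha>1).\tag{9}$$

*Proof:* (i) The claims for $\alpha<1$ and for a gap in the support can be read off (8), since $ab>0$ in a gap. If $\pi$ is log-concave, so is $s=\pi*e^{-\alpha|\cdot|}$, because convolution preserves log-concavity [15]. Then $g=\ln G$ is concave and $1$-Lipschitz, so $\Lambda=G(1-g'^2)\,dt-Gg''\ge0$.

(ii) We have $d(-e^{-t}k)=e^{-t}\Lambda$, and $k$ is bounded. Therefore $k(t)=\int_{\xi>t}e^{t-\xi}\Lambda(d\xi)$. By Tonelli's theorem, $\int k=\Lambda(\mathbb R)$, and $\int k(w+w')\,dt=\int w\,d\Lambda$ for every $w$ as in Lemma 6. For such $w$, (9) follows from (4) and (5). A general $w\in\mathcal C$ is the increasing limit of the functions $\min\{w,je^{-|t|}\}$, to which Lemma 6 applies. ∎

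### B. Multi-dimensional Inputs

**Theorem 9:** Let $\pi=\pi_1\otimes\cdots\otimes\pi_n$. Suppose that $\alpha\le1$, or that $\alpha>1$ and $\Lambda_{\alpha,\pi_i}\ge0$ for $i=2,\dots,n$. Then every $\epsilon$-private $\mathcal M$ satisfies

$$I_\alpha(\pi,\mathcal M)\le I_\alpha(\pi,\mathcal L)=\sum_{i=1}^nI_\alpha(\pi_i,\mathcal L).\tag{10}$$

*Proof:* The equality holds because both $\pi$ and $\ell$ factorize. Let $\alpha\neq1$ and $V_i=V_\alpha(\pi_i,\mathcal L)$. If some $V_i$ is infinite, then $\alpha>1$ and (10) is trivial. Otherwise we use induction on $n$, starting from Lemma 7.

Write $x=(x',t)$ and $\pi'=\pi_1\otimes\cdots\otimes\pi_{n-1}$. By Lemma 8, $\Lambda_{\alpha,\pi_n}/V_n$ is a probability measure. Draw $t$ from it and run $\mathcal M(x',t)$. This defines a private mechanism $\widetilde{\mathcal M}$ on $\mathbb R^{n-1}$, with likelihoods

$$\tilde w_z(x')=\frac1{V_n}\int w_z(x',t)\,\Lambda_{\alpha,\pi_n}(dt).$$

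For $\alpha<1$, (9) gives $\|w_z(x',\cdot)\|_{\alpha,\pi_n}\ge V_n\tilde w_z(x')$. Apply $\|\cdot\|_{\alpha,\pi'}$ and integrate over $z$ to get

$$V_\alpha(\pi,\mathcal M)\ge V_n\,V_\alpha(\pi',\widetilde{\mathcal M})\ge V_1\cdots V_n.$$

For $\alpha>1$, both inequalities are reversed. In either case (10) follows. The case $\alpha=1$ follows from the case $\alpha<1$ by Lemma 4. ∎

**Remark 10:** By (3), the case $\alpha=1$ gives (2). For the prior $\mathcal N(0,\tau^2I)$, the Gaussian bound on $h(\mathrm x_i+\lambda_i)$ yields

$$h(\mathrm x\mid\mathrm z)\ge n+n\ln\frac2\epsilon-\frac n2\ln\Big(1+\frac2{\epsilon^2\tau^2}\Big).$$

If $\mathrm z=\mathrm x+\nu$ with input-independent noise $\nu$, then $h(\nu)\ge h(\nu\mid\mathrm z)=h(\mathrm x\mid\mathrm z)$. Letting $\tau\to\infty$ recovers the bound of [3].

**Theorem 11:** Let $\pi$ be a product prior with full support and $I_1(\pi,\mathcal L)<\infty$. If $\mathcal M$ is $1$-optimal for $\pi$, then

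$$w_z(x)=c(z)\,\ell(x-y(z))\quad\text{for a.e. }z\text{ and all }x,\tag{11}$$

for some measurable $c$ and $y$. The statistic $y(\mathrm z)$ is sufficient, and given $x$ it has the law of $x+\lambda$.

*Proof:* First let $n=1$. For $\alpha<1$, (6) and (7) give

$$\frac{V_\alpha(\pi,\mathcal M)-V_\alpha(\pi,\mathcal L)}\beta=\iint\frac{R_{w_z}^\beta-s^\beta}\beta\,b\,(w_z+w_z')\,dt\,\mu(dz).$$

As $\alpha\uparrow1$, the left side tends to $0$ by Lemma 4. For a.e. $z$, the functions $R_{w_z}$, $s$ and $b$ tend to their values at $\alpha=1$, by dominated convergence. Fatou's lemma then shows that $\ln(R_{w_z}/s)\,b\,(w_z+w_z')=0$ a.e. at $\alpha=1$.

Full support gives $b>0$. So for a.e. $z$, equality holds in (4) at almost every $t$ with $W_z'(t)>0$. At such a $t$, continuity and full support give $w_z(x)=w_z(t)e^{x-t}$ for all $x\le t$. Such points exist because $W_z(-\infty)=0$. Let $y$ be their supremum. Then $w_z$ is a multiple of $e^x$ to the left of $y$ and of $e^{-x}$ to the right. Moreover $y<\infty$ for a.e. $z$, since Fatou's lemma also gives $e^{-t}w_z(t)\to0$ as $t\to+\infty$. This proves (11) for $n=1$.

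For general $n$, write $x_{-i}$ for the coordinates other than $x_i$. The chain rule reads

$$I(\mathrm x;\mathrm z)=I(\mathrm x_i;\mathrm z)+I(\mathrm x_{-i};\mathrm z\mid\mathrm x_i).$$

By independence and Theorem 9, the two terms are at most $I_1(\pi_i,\mathcal L)$ and $\sum_{j\ne i}I_1(\pi_j,\mathcal L)$. Both bounds are therefore attained. By the scalar case, $\int w_z(t,x_{-i})\,d\pi_{-i}$ is a multiple of $e^{-|t-y_i|}$ for some $y_i=y_i(z)$. Now

$$w_z(t,x_{-i})\ge e^{-|t-y_i|}\,w_z(y_i,x_{-i}),$$

and the two sides have the same integral against $\pi_{-i}$. By continuity and full support, they agree everywhere. Applying this to every $i$ gives (11).

Sufficiency of $y(\mathrm z)$ follows from the factorization (11). Its law is $\ell(x-y)\kappa(dy)$, where $\kappa$ is the image of $c\,\mu$ under $y$. Thus $\kappa*\ell=1$, and applying $D$ shows that $\kappa$ is Lebesgue measure. ∎

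### C. Necessity of the Hypotheses

We first show that any dependence between the coordinates can be exploited.

**Theorem 12:** Let $\alpha\in(0,\infty)$, and let $\pi$ be a prior with $I_\alpha(\pi,\mathcal L)<\infty$. If $\mathcal L$ is $\alpha$-optimal for $\pi$, then $\pi$ is a product measure.

*Proof:* Let $n\ge2$. We construct a curve of private mechanisms through $\mathcal L$ and differentiate along it.

*The curve.* For $|\delta|\le1$, put

$$\ell_\delta(t)=2^{-n}\exp\Big(-\max\big\{|t_1+t_2|-\delta,\ |t_1-t_2|+\delta\big\}-\sum_{i\ge3}|t_i|\Big).$$

Then $\ell_0=\ell$, $\ell_\delta\in\mathcal C$ and $|\ln\ell_\delta-\ln\ell_{\delta'}|\le|\delta-\delta'|$. Let $\sigma(t)=\operatorname{sgn}(t_1t_2)$. As $\delta\to0$,

$$(\ell_\delta-\ell)/\delta\ \to\ \sigma\ell=\partial_1\partial_2\ell,\tag{12}$$

pointwise where $t_1t_2\ne0$, and in $L^1$.

On $t_1>|\delta|$ the maximum above equals $t_1+|t_2-\delta|$, so $(1-\partial_1^2)\ell_\delta=0$ there. In the same way, a factor of $D$ annihilates $\ell_\delta$ on $t_1<-|\delta|$, on $|t_2|>|\delta|$, and on $t_i\ne0$ for $i\ge3$. Hence $D\ell_\delta$ is supported in $[-1,1]^n$.

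Fix $\varphi\in C_c^\infty(\mathbb R^n)$ with $0\le\varphi\le\frac12$, and let $r_\delta=(D\varphi)*\ell_\delta=\varphi*D\ell_\delta$. These functions are supported in one compact set. They satisfy

$$r_0=\varphi,\qquad r_\delta*\ell=\varphi*\ell_\delta,\qquad (r_\delta-r_0)/\delta\to\partial_1\partial_2\varphi\ \text{ uniformly}.\tag{13}$$

For small $|\delta|$, let $\mathcal M_\delta$ output $(0,y)$ with density $(1-r_\delta(y))\ell(x-y)$, and $(1,y)$ with density $\varphi(y)\ell_\delta(x-y)$. By (13), these densities are nonnegative and have total mass one for every $x$. By Lemma 2, $\mathcal M_\delta$ is private.

*The derivative.* Let $G_\delta(y)=\Phi_\alpha(\ell_\delta(\cdot-y))$. Homogeneity gives

$$V_\alpha(\pi,\mathcal M_\delta)=V_\alpha(\pi,\mathcal L)-\int r_\delta G_0+\int\varphi\,G_\delta .$$

The function $G_\delta(y)$ is Lipschitz in $\delta$, locally uniformly in $y$. By (12), it has a derivative $\dot G(y)$ at $\delta=0$ whenever $y_1$ and $y_2$ are not atoms of the corresponding marginals of $\pi$. This covers a.e. $y$, so

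$$\frac d{d\delta}V_\alpha(\pi,\mathcal M_\delta)\Big|_{\delta=0}=\int\varphi\,\big(\dot G-\partial_1\partial_2G_0\big).\tag{14}$$

Let $q=\ell^\alpha*\pi$, a positive Lipschitz function. Its weak derivatives $q_1$, $q_2$ and $q_{12}=\alpha^2(\sigma\ell^\alpha)*\pi$ are bounded. By mollification, $\partial_1\partial_2F(q)=F'(q)q_{12}+F''(q)q_1q_2$ for every smooth $F$ on $(0,\infty)$.

If $\alpha\ne1$, then $G_0=q^{1/\alpha}$ and $\dot G=\alpha^{-2}q^\beta q_{12}$. Hence

$$\dot G-\partial_1\partial_2G_0=\frac{1-\alpha}{\alpha^2}\,q^{1/\alpha}\,\partial_1\partial_2\ln q.$$

If $\alpha=1$, then $G_0=(\ell\ln\ell)*\pi-q\ln q$, and

$$\begin{aligned}\dot G&=\big(\sigma\ell(\ln\ell+1)\big)*\pi-q_{12}(\ln q+1),\\ \partial_1\partial_2G_0&=\big(\sigma\ell(\ln\ell+2)\big)*\pi-q_{12}(\ln q+1)-q_1q_2/q.\end{aligned}$$

Hence $\dot G-\partial_1\partial_2G_0=-q\,\partial_1\partial_2\ln q$.

*Conclusion.* We have $V_\alpha(\pi,\mathcal M_0)=V_\alpha(\pi,\mathcal L)$, and $\delta$ may take either sign. Optimality therefore forces (14) to vanish for every $\varphi$, so $\partial_1\partial_2\ln q=0$. The same holds for every pair of coordinates, and so $q$ is a product of functions of one variable. The Fourier transform of $\ell^\alpha$ is also such a product, and it has no zeros. Thus the characteristic function of $\pi$ factorizes. ∎

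Next we show that the positivity condition in Theorem 9 is exact for i.i.d. data of unbounded dimension.

**Theorem 13:** Let $\alpha>1$, and let $\pi$ be a prior on $\mathbb R$ with $I_\alpha(\pi,\mathcal L)<\infty$. If $\Lambda_{\alpha,\pi}\ge0$, then $\mathcal L$ is $\alpha$-optimal for $\pi^{\otimes n}$ for every $n$. Otherwise it fails to be $\alpha$-optimal for all sufficiently large $n$.

*Proof:* The first claim is Theorem 9. For the second, choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\int\chi\,d\Lambda_{\alpha,\pi}<0$. Put $g=1-\chi$ and $\tilde g=g-g''$, so that $\tilde g*\ell=g$ in one dimension. With $G$ as in (8) and $V=\int G=V_\alpha(\pi,\mathcal L)$, we have

$$\tilde V:=\int\tilde g\,G=V-\int\chi\,d\Lambda_{\alpha,\pi}>V.$$

Let $c=1/(1+\max|\chi'|)$ and $f(x)=1-c\prod_ig(x_i)$. Then $|\partial_if|\le1-c\le f$, so $f\in\mathcal C$ in every dimension. Given $n$, choose $\eta\in(0,1)$ so small that

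$$\psi(y)=1-\eta+\eta c\prod_i\tilde g(y_i)>0\quad\text{for all }y.$$

Let $\mathcal M$ output an extra symbol with probability $\eta f(x)$, and output $y$ with density $\psi(y)\ell(x-y)$. The total mass is one, and $\mathcal M$ is private. Dropping the contribution of the extra symbol gives

$$V_\alpha(\pi^{\otimes n},\mathcal M)\ge V^n+\eta\,(c\tilde V^n-V^n).$$

Since $c$ does not depend on $n$, this exceeds $V^n$ for all large $n$. ∎

By Lemma 8, the uniform law on $[0,1]\cup[2,3]$ gives such a failure for every $\alpha>1$. So $\alpha=1$ is the largest order at which Laplace noise is optimal for all product priors in all dimensions.

It remains to examine the norm.

**Theorem 14:** Replace $\ell_1$ in (1) by a norm $N$ on $\mathbb R^n$. A single mechanism that is $1$-optimal for every product prior exists iff $N(x)=\sum_ic_i|x_i|$ for some $c_i>0$.

*Proof:* Rescale the coordinates so that $N(e_i)=1$. Then $N\le\|\cdot\|_1$. If $N=\|\cdot\|_1$, Theorem 9 supplies the mechanism. Conversely, let $\mathcal M$ be optimal for all product priors. It is also private for $\ell_1$, and so are its restrictions to lines and planes parallel to the coordinate axes.

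*Lines.* By the Hahn–Banach theorem, there is a linear functional $\theta$ with $\theta(e_i)=1$ and $|\theta|\le N$. The mechanism $\theta(x)+\lambda$ is private for $N$. On each line parallel to $e_i$ it is the scalar Laplace mechanism, up to a shift. So $\mathcal M$ attains (10) for a Gaussian prior on that line. By Theorem 11, $\ln w_z$ has the form $c-|t-y|$ on the line for a.e. $z$.

Outside one null set, this holds on all axis-parallel lines through rational points. Limits of such functions have the same form or the form $c\pm t$. Hence, for a.e. $z$, the slope of $\ln w_z$ is $\pm1$ almost everywhere on every axis-parallel line.

*The norm on planes.* Let $i\neq j$, and suppose $N(e_i-e_j)<2$. On the span of $e_i$ and $e_j$, the two partial derivatives of $\ln w_z$ lie in $\{\pm1\}$ and differ by less than $2$. They therefore agree a.e., and $\mathcal M$ depends there only on $x_i+x_j$.

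For the prior $\mathcal N(0,\tau^2I_2)$ on this plane, the scalar case of Theorem 9 gives $I_1\le\ln\tau+O(1)$ as $\tau\to\infty$. However, adding Laplace noise of a sufficiently large fixed scale to $(x_i,x_j)$ is private for $N$, and it gives $I_1\ge2\ln\tau-O(1)$. This contradicts optimality. The same argument applies to $e_i+e_j$. Hence $N(e_i\pm e_j)=2$, and by convexity $N=\|\cdot\|_1$ on the plane.

*The likelihoods on planes.* Extend the functionals $x_i\pm x_j$ from this plane to functionals $\theta_\pm$ on $\mathbb R^n$ with $|\theta_\pm|\le N$. The map $P=\frac12(\theta_++\theta_-,\ \theta_+-\theta_-)$ satisfies

$$\|Px\|_1=\max\{|\theta_+(x)|,|\theta_-(x)|\}\le N(x).$$

So $Px+\lambda$ is private for $N$. On each parallel plane it is the two-dimensional Laplace mechanism, up to a shift. By Theorem 11, for a.e. $z$, (11) holds on all such planes through rational points.

By continuity, all mixed second differences of $\ln w_z$ vanish. Hence $\ln w_z(x)=c-\|x-y\|_1$. This function is $1$-Lipschitz for $N$ only if $\|\cdot\|_1\le N$. ∎

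## IV. DIFFERENTIAL PRIVACY OF THE FEEDBACK SYSTEM

Consider the plant

$$x(t+1)=Ax(t)+Bv(t)+Eu(t),\tag{15}$$

with state $x(t)\in\mathbb R^n$, control $v(t)$ and exogenous input $u(t)\in\mathbb R^m$. The matrices $A$ and $B$ are arbitrary, and $E$ has full column rank. The private data at time $t$ are

$$d(t)=\big(x(0),u(0),\dots,u(t-1)\big)\in\mathbb R^{n+mt}.$$

At each time a mechanism publishes an output $z(t)$, which may lie in any measurable space. The output may depend on $d(t)$, on earlier outputs, and on internal randomness that is independent of the data. The control $v(t)$ is a known measurable function of the history $Z(t)=(z(0),\dots,z(t))$. The system of [3] is the case where $m=0$, $v(t)=z(t)$, and $z(t)$ is the state plus state-independent noise.

Given $Z(t)$, the data $d(t)$ and the trajectory $x(0),\dots,x(t)$ determine each other. We therefore define both privacy and entropy in terms of $d(t)$.

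**Definition 15:** A mechanism $\mathcal M$ for (15) is *$\epsilon$-private* if the kernel $d(t)\mapsto Z(t)$ satisfies (1) for every $t$.

**Definition 16:** Given a density for $\mathrm d(t)$, the *entropy of $\mathcal M$ at time $t$* is $H_\alpha(\mathcal M,t)=h_\alpha(\mathrm d(t)\mid\mathrm Z(t))$. We call $\mathcal M$ *entropy-minimizing at time $t$* if it minimizes this quantity over all $\epsilon$-private mechanisms.

## V. ENTROPY ANALYSIS OF THE FEEDBACK SYSTEM

Let $\lambda(0)\in\mathbb R^n$ and $\lambda(1),\lambda(2),\ldots\in\mathbb R^m$ be independent Laplace vectors. Define the mechanism $\mathcal L^*$ by

$$z(t)=x(t)+\nu(t),\qquad\nu(0)=\lambda(0),\qquad\nu(t+1)=A\nu(t)+E\lambda(t+1).\tag{16}$$

The idea of passing the noise through the dynamics comes from [3], [4], and for $m=0$ this is the mechanism of [3]. It does not depend on the prior, the order or the horizon.

**Lemma 17:** Under $\mathcal L^*$, the history $Z(t)$ and the vector $d(t)+(\lambda(0),\dots,\lambda(t))$ are measurable functions of each other. In particular, $\mathcal L^*$ is $\epsilon$-private.

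*Proof:* By (15) and (16), $z(0)=x(0)+\lambda(0)$ and

$$z(t+1)-Az(t)-Bv(t)=E\big(u(t)+\lambda(t+1)\big).$$

The control $v(t)$ is a function of $Z(t)$, and $E$ is injective. The claim follows by induction. ∎

**Theorem 18:** Let $\alpha\in(0,\infty)$. Suppose that $\mathrm d(t)$ has a density, and that $\mathrm d(t)$ and each of its coordinates $\mathrm d_j$ have finite entropy of order $\alpha$.

(i) *Lower bound.* Let the coordinates be independent. Suppose that $\alpha\le1$, or that their densities are log-concave. Then every $\epsilon$-private mechanism satisfies

$$H_\alpha(\mathcal M,t)\ \ge\ H_\alpha(\mathcal L^*,t)=\sum_{j=1}^{n+mt}h_\alpha(\mathrm d_j\mid\mathrm d_j+\lambda_j).\tag{17}$$

For $\alpha=1$, the right side equals

$$(n+mt)\Big(1+\ln\frac2\epsilon\Big)-\sum_{j=1}^{n+mt}\big[h(\mathrm d_j+\lambda_j)-h(\mathrm d_j)\big].$$

(ii) *Uniqueness.* In (i), let $\alpha=1$, let the prior have full support, and let the bound be finite. If $\mathcal M$ attains it, then $\mathrm Z(t)$ has a sufficient statistic whose law given $d(t)$ is that of $d(t)+\lambda$.

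(iii) *Converse.* If the coordinates are not independent and $H_\alpha(\mathcal L^*,t)$ is finite, then $\mathcal L^*$ is not entropy-minimizing at time $t$.

(iv) *Orders above one.* Let $\alpha>1$ and $m\ge1$. Let the coordinates be i.i.d. with density $p$, and let $h_\alpha(\mathrm d_1\mid\mathrm d_1+\lambda_1)$ be finite. Then $\mathcal L^*$ is entropy-minimizing at all times iff $\Lambda_{\alpha,\pi^{(\alpha)}}\ge0$, where $\pi^{(\alpha)}\propto p^\alpha$. Otherwise it fails to be entropy-minimizing at all sufficiently large times.

*Proof:* The measure $\pi^{(\alpha)}$ in (3) is a product iff the prior is a product, and it is log-concave when the prior is. For every private $\mathcal M$, the kernel $d(t)\mapsto Z(t)$ is a private one-shot mechanism on $\mathbb R^{n+mt}$. By Lemma 17, the kernel of $\mathcal L^*$ is equivalent to $\mathcal L$.

Part (i) now follows from (3), Lemma 8 and Theorem 9. The formula for $\alpha=1$ uses $I(\mathrm d_j;\mathrm d_j+\lambda_j)=h(\mathrm d_j+\lambda_j)-h(\lambda_j)$. Part (ii) is Theorem 11.

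Conversely, every private one-shot mechanism on $\mathbb R^{n+mt}$ can be run in the loop. Publish its output on $d(t)$ at time $t$, and publish a constant at all other times. The result is $\epsilon$-private in the sense of Definition 15. Hence $\mathcal L^*$ is entropy-minimizing at time $t$ iff $\mathcal L$ is $\alpha$-optimal for the prior given by (3). Parts (iii) and (iv) follow from Theorems 12 and 13. ∎

## VI. CONCLUSION

We extended the entropy bound of [3] from additive noise and a flat prior to all private mechanisms and all independent priors of finite entropy. One mechanism attains the new bound at every time. Under the stated finiteness conditions, independence is also necessary for Laplace noise to be optimal. The bound holds for all product priors at every order up to Shannon's and at no higher order. At Shannon's order, only weighted $\ell_1$-norms admit one mechanism that is optimal for all product priors. For dependent data we constructed a strict improvement on Laplace noise, but we have not identified the best mechanism.
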